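# A Sharp Threshold for Model Order Selection in Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering chooses the number of clusters by itself. We determine what it chooses when $k$ equal planted clusters on $n$ objects are observed through Gaussian noise at signal-to-noise ratio $h^2$. With $m=ne^{-h^2/2}$, the optimum has exactly $k$ clusters if $m\to0$, and $k+\Theta(\log m)$ clusters if $m\ge\log n$. Selecting $k$ therefore takes twice the signal-to-noise ratio that suffices for exact recovery when $k$ is given. For weak signals of any shape, we show that the cluster sizes of every near-optimal clustering decay geometrically. In this regime $\Theta(\log(1/\epsilon))$ clusters are necessary and sufficient for a $(1-\epsilon)$-approximation.

## Introduction

Most clustering objectives improve whenever a cluster is added, so the number of clusters must be supplied separately. *Correlation clustering* (Bansal, Blum, and Chawla 2004) is an exception. Its similarities have both signs, and its objective can be maximized over all partitions at once.

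Thiel, Haghir Chehreghani, and Dubhashi (2019) exploit this with a tight non-convex relaxation and a Frank-Wolfe (FW) local search. They allow $n$ labels and rely on sparsity to leave most labels unused. On synthetic data the surviving labels give the planted number of clusters, up to a noise level that grows with $n$. This raises a question about the objective itself. Up to what noise level does it select the right number of clusters, and how sparse are its good solutions beyond that level?

Here we answer this question for Gaussian noise. We locate the threshold and find the number of spurious clusters, up to a constant factor, from just below the threshold down to zero signal. For weak signals we also describe all near-optimal clusterings, and show that the loss from allowing only $q$ labels is exponentially small in $q$ and no smaller.

A logarithm is easy to guess. In pure noise, a fresh object dislikes each of $K$ fixed clusters with probability $2^{-K}$. But optimal clusters are not fixed: they depend on all the weights, and a small perturbation may rearrange them. Our main tool is a bound on the number of vertex sets that can be removed from the problem at low cost. It loses only a constant factor per vertex, however small the sets are.

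## Background on Correlation Clustering

Let $V=[n]$ and let $w$ be a symmetric matrix with zero diagonal. For a clustering (partition) $\sigma$, let $\sigma(v)$ be the cluster containing $v$. The objective is

$$f_w(\sigma)=\sum_{\{u,v\}:\ \sigma(u)=\sigma(v)}w_{uv}.\tag{1}$$

Let $\mathrm{OPT}$ be its maximum and $\mathrm{OPT}_q$ its maximum with at most $q$ clusters. By Theorem 1 of (Thiel, Haghir Chehreghani, and Dubhashi 2019), these are also the values of their relaxation with $n$ and $q$ labels. The *deficit* of $\sigma$ is $\Delta(\sigma)=\mathrm{OPT}-f_w(\sigma)$. We list its cluster sizes as $n_1\ge n_2\ge\cdots$ and put $r_j=n-n_1-\dots-n_j$.

We assume $w=\mu+g$, where $\mu$ is deterministic and the entries $g_{uv}$, $u<v$, are independent standard normals. All maximizers below are then almost surely unique. "Whp" means with probability tending to one.

Write $w(v,B)=\sum_{u\in B}w_{uv}$. Let $w[U]$ be the block $U\times U$ of $w$, and let $w^U$ be $w$ with this block set to zero. The operator norm is $\|\cdot\|$, while $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ sum over unordered pairs. Summing quadratic forms over clusters gives

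$$|f_{w[U]}(\sigma)|\le |U|\,\|w[U]\|/2.\tag{2}$$

An $\ell$-Lipschitz function $F$ of $g$ satisfies $Ee^{z(F-EF)}\le e^{z^2\ell^2/2}$, so each of its tails at distance $t$ is at most $e^{-t^2/2\ell^2}$ (Boucheron, Lugosi, and Massart 2013). The function $\|g[U]\|$ is $\sqrt2$-Lipschitz with mean $O(\sqrt{|U|})$ (Vershynin 2018). Hence, for $t$ above an absolute constant,

$$P\big[\|g[U]\|\ge t\sqrt{|U|}\big]\le e^{-t^2|U|/8}.\tag{3}$$

We also use *shifts*. Let $\xi=\xi(w)$ take finitely many values, and suppose $w\mapsto w+\xi(w)$ maps an event $\mathcal E$ injectively into an event $\mathcal E'$. Comparing Gaussian densities on each piece shows that

$$P[\mathcal E]\le e^{\Lambda}P[\mathcal E']\quad\text{if }\ \langle g,\xi\rangle+|\xi|_2^2/2\le\Lambda\ \text{ on }\mathcal E.\tag{4}$$

## The Number of Clusters

### Model order selection

In the *planted model*, $k\ge2$ is fixed and $V$ is divided into groups $V_1,\dots,V_k$ of size $\nu=n/k$. The mean $\mu_{uv}$ is $\delta$ within a group and $-\delta$ across groups, where $\delta=\delta(n)\ge0$. Put

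$$h=\delta\sqrt{\nu},\qquad m=ne^{-h^2/2}.$$

**Theorem 1.** *There are $c,C>0$ depending only on $k$ such that the following hold whp.*

*(a) If $m\to0$, the planted clustering is optimal. If $ne^{-h^2}\to0$, it is optimal among clusterings with at most $k$ clusters.*

*(b) If $m\ge\log n$, the optimal clustering has between $k+c\log m$ and $k+C\log m$ clusters.*

The threshold is thus $h^2\sim2\log n$. At $h^2=1.5\log n$, for example, optimizing with $k$ labels recovers the truth exactly, while optimizing with $n$ labels returns $\Theta(\log n)$ clusters.

### Cluster sizes and sparsity

The next two results allow any signal with entries of order $1/\sqrt n$. This includes pure noise and the planted model with any constant $h$.

**Theorem 2.** *Suppose $|\mu_{uv}|\le A/\sqrt n$ for all $u,v$. There are $c,C>0$ depending only on $A$ such that whp, simultaneously for all clusterings $\sigma$ and all $j\ge1$,*

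$$r_{j-1}\ge C\big(\Delta(\sigma)^{2/3}+\log^2n\big)\quad\Longrightarrow\quad c\le r_j/r_{j-1}\le1-c.$$

*Moreover, the optimum has $\Theta(\log n)$ clusters whp.*

Each successive cluster therefore takes a constant fraction of the remaining vertices, and also leaves a constant fraction.

**Theorem 3.** *Under the same assumption, there are $c,C>0$ depending only on $A$ such that whp, for all $1\le q\le c\log n$,*

$$ce^{-Cq}\le1-\mathrm{OPT}_q/\mathrm{OPT}\le Ce^{-cq}.$$

So $\Theta(\log(1/\epsilon))$ clusters are necessary and sufficient for relative error $\epsilon$, down to polynomially small $\epsilon$. The lower bound constrains every algorithm.

## Cheap Sets

In this section and the next we assume only that $|\mu_{uv}|\le A/\sqrt L$ for a parameter $L\le n$. Then $\|\mu[U]\|\le A\sqrt{|U|}$ whenever $|U|\le L$. Fix an integer $D\ge4A$, sufficiently large in terms of $A$. We absorb absolute constants into powers of $D$.

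A *profile* is a sequence $\lambda=(n_1\ge\dots\ge n_j)$ of positive integers, possibly empty, whose *remainder* $r_j$ is nonnegative. It is *regular* if

- $r_{i-1}\le Dn_i$ for $1\le i\le j$, and
- each of $r_0,\dots,r_j$ is at least $n/D$ or at most $L$.

It is *strongly regular* if the first condition also holds with $D/2$. Both properties pass to prefixes. A regular profile has at most $2D$ entries in any interval $[x,2x]$. Summing geometric series gives, for $t\ge1/4$,

$$\sum_{n_i\le x}n_i^{t}\le13Dx^{t},\qquad\sum_{n_i\ge x}n_i^{-t}\le13Dx^{-t}.\tag{5}$$

Let $\Omega_\lambda(W)$ be the set of clusterings of $W$ that have $j$ distinct *marked* clusters of sizes $n_1,\dots,n_j$. The other clusters are unrestricted, and ties in the marking are resolved by a fixed rule.

For $|R|\le r_j$, the *reference* of $R$ is the maximizer of $f_w$ over $\Omega_\lambda(V\setminus R)$, extended by singletons on $R$. Denote its value by $M_\lambda(R)$ and its marked clusters by $C_1,\dots,C_j$. It depends only on $w[V\setminus R]$.

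Put $\phi_s(x)=\sqrt s+(sx)^{1/4}$. We call $R$ *$(\lambda,s)$-cheap* if

$$f_{w^R}(\sigma)\le M_\lambda(R)+\sum_{v\in R}\phi_s(|\sigma(v)|)\quad\text{for every clustering }\sigma\text{ of }V.\tag{6}$$

This event is independent of $w[R]$. It is preserved when $s$ increases or $\lambda$ is replaced by a prefix. Let $N_\lambda(s,r)$ be the expected number of $(\lambda,s)$-cheap sets of size $r$.

**Proposition 4.** *If $\lambda$ is regular and $1\le r\le r_j\le s$, then $N_\lambda(s,r)\le(D^{115}s/r)^r$.*

The bound does not involve $n$. It is as if cheap sets were drawn from a pool of $O(s)$ vertices. We prove it by downward induction on $s$, and write $H(s_0)$ for the statement that it holds for all $s\ge s_0$.

### Raising weights

For $S$ disjoint from the marked clusters, let $a_S$ be the symmetric matrix with entries $n_i^{-3/4}$ on $S\times C_i$, $i\le j$, and zero elsewhere. Then $f_{a_S}(\sigma)=\sum_{v\in S}\alpha(\sigma(v))$, where $\alpha(B)=\sum_in_i^{-3/4}|B\cap C_i|$. Using (5), and treating $n_i\le|B|$ and $n_i>|B|$ separately for the first bound, we get

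$$\alpha(B)\le14D|B|^{1/4},\qquad|a_S|_2^2\le13D|S|\,n_j^{-1/2}.\tag{7}$$

If $S\subseteq R$ and $t\ge0$, adding $ta_S$ to $w$ leaves the reference of $R$ unchanged. This shift is therefore injective. By (7),

$$R\text{ is }(\lambda,s)\text{-cheap for }w\ \Longrightarrow\ R\text{ is }\big(\lambda,(s^{1/4}+14Dt)^4\big)\text{-cheap for }w+ta_S.\tag{8}$$

A set $U$ of size $u=r_j\ge1$ is a *$\lambda$-tail* if it is $(\lambda,s_U)$-cheap, where

$$\sqrt{s_U}=D^2\sqrt u+2\|w[U]\|.$$

It is *exceptional* if $\|g[U]\|>D\sqrt u$, or if $-\langle g,a_S\rangle>D^2u^{3/4}$ for some $S\subseteq U$. Here $a_S$ is built from the reference of $U$.

**Lemma 5.** *Let $\lambda$ be regular with remainder $u\ge1$, and assume $H(u)$.*

*(a) The expected number of exceptional $\lambda$-tails is at most $e^{-2u}$.*

*(b) Let $u\le L$. Every non-exceptional tail has $\|w[U]\|\le2D\sqrt u$. If each event $\mathcal E_U$ is determined by $w[U]$ and has probability at most $p$, then the probability that $\mathcal E_U$ holds for some non-exceptional $\lambda$-tail is at most $pD^{120u}$.*

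*Proof.* Suppose first that $u\le L$. If $\|g[U]\|\le D\sqrt u$, then $\|w[U]\|\le2D\sqrt u$ and $s_U\le D^5u$. Independence and $N_\lambda(D^5u,u)\le D^{120u}$ give (b).

If $i\sqrt u<\|g[U]\|\le(i+1)\sqrt u$ for an integer $i\ge D$, then $s_U\le i^5u$. By independence and (3), the expected number of tails with $\|g[U]\|>D\sqrt u$ is at most

$$\sum_{i\ge D}e^{-i^2u/8}(D^{115}i^5)^u\le e^{-2u}/2.$$

Any other exceptional tail is $(\lambda,D^5u)$-cheap and has a witness $S$. Fix $U$ and $S$, and shift by $\xi=u^{1/4}a_S$. Since $n_j\ge u/D$, (7) gives $\langle g,\xi\rangle+|\xi|_2^2/2\le-D^2u/2$. By (8), $U$ is $(\lambda,D^6u)$-cheap after the shift. Summing (4) over $U$ and $S$ gives at most $2^ue^{-D^2u/2}D^{121u}\le e^{-2u}/2$.

If $u>L$, then $u\ge n/D$, so there are at most $(eD)^u$ sets $U$ altogether. Both estimates for (a) then hold with this count in place of the count of cheap sets. □

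### Pinning the reference

We also want to subtract $a_R$ in order to push $R$ out of all large clusters. The obstacle is that the clusters could rearrange to avoid the penalty. We prevent this by rewarding the reference $\pi$.

Let $b$ have entries $n_i^{-7/4}$ on pairs within $C_i$, entries $-n_i^{-3/4}n_l^{-1}$ on $C_i\times C_l$ for $i<l$, and zero elsewhere. With $\theta_i(B)=|B\cap C_i|/n_i$, counting pairs shows that $\Gamma(\sigma):=f_b(\pi)-f_b(\sigma)$ satisfies

$$\Gamma(\sigma)=\sum_i\frac{n_i^{1/4}}2\Big(1-\sum_{B\in\sigma}\theta_i(B)^2\Big)+\sum_{i<l}n_i^{1/4}\sum_{B\in\sigma}\theta_i(B)\theta_l(B).\tag{9}$$

Every term is nonnegative.

**Lemma 6.** *Let $\lambda$ be regular, let $\sigma\in\Omega_\lambda(V)$, and let $B\in\sigma$ have $|B|>4r_j$. Then $\Gamma(\sigma)\ge|B|^{1/4}/(16D)$ or $\alpha(B)\ge|B|^{1/4}/2$.*

*Proof.* Every cluster of $\sigma$ larger than $r_j$ is marked, so $|B|=n_t$ for some $t$. Let $l$ be the last index with $n_l\ge n_t/2$, and suppose $\Gamma(\sigma)<n_t^{1/4}/(16D)$.

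By the first sum in (9), each $i\le l$ has a cluster $B_i\in\sigma$ with $\theta_i(B_i)>\rho:=1-1/(4D)$. By the second sum, these clusters are distinct. If $B$ is one of them, then $\alpha(B)\ge\rho(n_t/2)^{1/4}\ge n_t^{1/4}/2$.

Otherwise, take any $i$ with $t\le i\le l$. The $i+1$ clusters $B,B_1,\dots,B_i$ all have size greater than $\rho n_i>r_j$, so they are marked. Hence $i<j$ and $n_{i+1}>\rho n_i$. Since $l-t+1\le2D$, we obtain $n_{l+1}>\rho^{2D}n_t\ge n_t/2$, contradicting the choice of $l$. □

### The recursion

**Lemma 7.** *Let $\lambda$ be regular and nonempty, and assume $H(n_j)$. Suppose*

$$1\le r\le\min(r_j,L),\qquad D^2r\le s\le D^4n_j,\qquad x\ge\max(Dr_j,\,s/D^4).$$

*Put $\eta=D^{13}(s/n_j)^{1/4}$. Then for all $y,z>0$,*

$$\tfrac12N_\lambda(s,r)\le1+e^{(\eta-y)r}N_\lambda(D^{13}s,r)+e^{(\eta+y)r}Q,\tag{10}$$

*where*

$$Q=\Big[\frac{e^{1+z/2}}r\Big(r_j+\sum_in_ie^{-z(n_i/x)^{1/4}}\Big)\Big]^r.$$

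*Proof.* We count cheap sets $R$ that also satisfy $\|w[R]\|\le2D\sqrt r$. By independence and (3), their expected number is at least $N_\lambda(s,r)/2$. Let $\pi$ be the reference of $R$, and put $\tau=s/n_j\le D^4$.

For $0\le i<j$, let $U=U_i=V\setminus(C_1\cup\dots\cup C_i)$ and $\lambda'=(n_1,\dots,n_i)$. The marked clusters of the $\lambda'$-reference of $U$ are $C_1,\dots,C_i$, since a better choice would improve $\pi$. By (2),

$$f_{w^U}\le f_{w^R}+|U|\,\|w[U]\|,\qquad M_\lambda(R)\le M_{\lambda'}(U)+|U|\,\|w[U]\|/2.$$

As $s\le D^4|U|$, it follows from (6) that $U$ is a $\lambda'$-tail. We distinguish three cases.

*Case 1: some $U_i$ is exceptional.* A tail of size $u$ contains at most $2^u$ sets $R$, and the sizes $r_i$ are distinct. By Lemma 5, this case contributes at most $\sum_{u\ge1}2^ue^{-2u}\le1$.

*Case 2: $-s^{1/4}D^2\langle g,a_R\rangle>yr$.* Shift by $\xi=s^{1/4}D^2a_R$. By (7), $|\xi|_2^2\le13D^5\tau^{1/2}r\le\eta r$. By (8), $R$ is $(\lambda,D^{13}s)$-cheap afterwards. Summing (4) over $R$ gives the second term of (10).

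*Case 3: neither of these holds.* Shift by

$$\xi=s^{1/4}(D^4r\,b-D^2a_R).$$

Since $\Gamma\ge0$, the reference of $R$ is unchanged, so the shift is injective.

We first bound its cost. The tail $U_{i-1}$ is not exceptional, contains $C_i$, and has size at most $Dn_i$. The pairs within $C_i$, together with the pairs between $C_i$ and earlier clusters, therefore contribute at most

$$n_i^{-3/4}D(Dn_i)^{1/2}/2+n_i^{-1}D^2(Dn_i)^{3/4}\le D^3n_i^{-1/4}$$

to $\langle g,b\rangle$. The same pairs contribute at most $14Dn_i^{-3/2}$ to $|b|_2^2$. Using (5), (7) and $r\le Dn_j$, we get

$$\langle g,\xi\rangle+|\xi|_2^2/2\le yr+13D^8\tau^{1/4}r+100D^{11}\tau^{1/2}r\le(y+\eta)r.$$

Now let $\sigma$ maximize $f_{w+\xi}$ over $\Omega_\lambda(V)$, and put $Y=\sum_{v\in R}|\sigma(v)|^{1/4}$. Cheapness and the bound on $\|w[R]\|$ give $f_w(\sigma)-f_w(\pi)\le2r\sqrt s+s^{1/4}Y$. Since $f_{w+\xi}(\sigma)\ge f_{w+\xi}(\pi)$,

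$$\sum_{v\in R}\big(D^2\alpha(\sigma(v))+D^4\Gamma(\sigma)\big)\le2rs^{1/4}+Y.$$

By Lemma 6, the left side is at least $\frac{D^2}2\big(Y-r(4r_j)^{1/4}\big)$. Hence

$$Y\le r\big(2r_j^{1/4}+5s^{1/4}/D^2\big)\le rx^{1/4}/2.$$

The clustering $\sigma$ is determined by the shifted matrix, without knowledge of $R$. For any fixed $\sigma\in\Omega_\lambda(V)$, the number of $r$-sets with $Y\le rx^{1/4}/2$ is at most

$$\frac{e^{zr/2}}{r!}\Big(\sum_{v\in V}e^{-z(|\sigma(v)|/x)^{1/4}}\Big)^r\le Q.$$

Summing (4) over $R$ gives the last term of (10). □

To evaluate $Q$, note that (5) and $e^{-t}\le8!/t^8$ imply

$$\sum_in_ie^{-(n_i/x)^{1/4}}\le D^{3/2}x.\tag{11}$$

*Proof of Proposition 4.* If $s\ge n/D^{55}$, the bound $\binom nr\le(en/r)^r$ suffices. Otherwise assume $H(2s)$. Regularity gives $r\le r_j\le L$.

Let $\lambda'$ be the prefix of entries that are at least $D^{54}s$. Its remainder is at most $D^{55}s<n$, so it is nonempty. Apply Lemma 7 to $\lambda'$ at scale $D^2s$, with $x=D^{56}s$, $y=56\log D$ and $z=1$. Then $\eta\le1$, and $Q\le(D^{58}s/r)^r$ by (11). The induction hypothesis gives

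$$N_{\lambda'}(D^{15}s,r)\le N_{\lambda'}(D^{55}s,r)\le(D^{170}s/r)^r.$$

Therefore $N_\lambda(s,r)\le N_{\lambda'}(D^2s,r)\le6(eD^{114}s/r)^r\le(D^{115}s/r)^r$. □

## Geometric Decay

We say that $\sigma$ *begins with* $\lambda$ if its $j$ largest clusters have sizes $n_1,\dots,n_j$. Let $U$ be the union of its other clusters and $u=|U|\ge1$. For any clustering $\sigma'$, two applications of (2) give

$$f_{w^U}(\sigma')\le M_\lambda(U)+u\|w[U]\|+\Delta(\sigma).$$

Thus **$U$ is a $\lambda$-tail whenever $\Delta(\sigma)\le u^{3/2}$**. By Lemma 5, we can then treat $w[U]$ as a fresh instance, at the price of a factor $D^{120u}$ in probability.

### The next cluster is large

**Lemma 8.** *Let $\lambda$ be regular with remainder $u$, where $4D\le u\le L$. With probability at least $1-2e^{-2u}$, every $\sigma$ that begins with $\lambda$ and has $\Delta(\sigma)\le u^{3/2}/D$ satisfies $n_{j+1}>2u/D$.*

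*Proof.* Fix a set $U$ of size $u$. Call a clustering of $U$ *fine* if its clusters have size at most $2u/D$. We show that, except with probability $e^{-uD^{1/4}}$, every fine clustering falls short of the optimum on $U$ by more than $u^{3/2}/D$. Lemma 5 then gives the result.

The clusters of a fine clustering can be packed into at most $D$ bins of size at most $4u/D$. For a fixed division into bins $B$, the function $\sum_B|B|\,\|g[B]\|/2$ has mean $O(u^{3/2}D^{-1/2})$ and squared Lipschitz constant at most $2u^2/D$. So, except with probability $D^ue^{-uD^{1/3}/4}$, all fine clusterings satisfy

$$|f_g|\le2u^{3/2}D^{-1/3}.\tag{12}$$

Their value under $w$ is then at most $u^{3/2}(2D^{-1/3}+A/D)$.

To construct a better clustering, take a prime $T\in[\sqrt D,2\sqrt D]$. Divide $U$ as evenly as possible into cells indexed by $\mathbb Z_T^2$. Let $g'$ be $g$ with all entries inside cells set to zero. Each slope $t\in\mathbb Z_T$ groups the cells into $T$ parallel lines. Let $F_t$ be the maximum of $f_{g'}$ over clusterings that refine these lines. Two cells share only one line, so the $F_t$ are independent. Each has squared Lipschitz constant at most $u^2/T$.

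In each line, choose two disjoint seeds of $\lfloor T/3\rfloor$ cells. Attach every other vertex to the seed to which it has the larger total $g'$-weight. Each such vertex gains $\Omega(\sqrt{u/T})$ in expectation, and all other pairs contribute mean zero. Hence $EF_t\ge c_0u^{3/2}T^{-1/2}$ for an absolute $c_0>0$. Except with probability $e^{-c_0^2uT/8}$, some $F_t$ reaches half this bound.

The intersection of the corresponding clustering with the cells is fine, so (12) controls the entries we removed. Its value under $w$ is therefore at least

$$u^{3/2}\big(c_0D^{-1/4}/3-2D^{-1/3}-AD^{-1/2}\big).$$

For large $D$, this gives the required gap and failure probability. □

### The next cluster leaves many vertices

If a cluster took nearly all remaining vertices, its subsets would supply too many cheap sets.

**Lemma 9.** *There is $\gamma=\gamma(D)\in(0,1/(4D))$ with the following property. Let $\lambda$ be strongly regular and nonempty, with $r_{j-1}\le L$, $r_j\le\gamma n_j$ and $r:=\lfloor\gamma n_j\rfloor\ge1$. The probability that some $\sigma$ with $\Delta(\sigma)\le r\sqrt{n_j}$ begins with $\lambda$ is at most $13e^{-r}$.*

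*Proof.* Put $x=n_j-r$ and $\lambda^-=(n_1,\dots,n_{j-1},x)$. This profile is regular, and its remainder $r_j+r$ is at most $4\gamma x$.

Suppose such a $\sigma$ exists. Let $B$ be its $j$th cluster, and let $U$ be the union of $B$ and all later clusters. Then $U$ is a tail for $(n_1,\dots,n_{j-1})$ and $|U|\le2n_j$. Outside an event of probability $e^{-r}$, Lemma 5 gives $\|w[U]\|\le3D\sqrt{n_j}$.

For an $r$-subset $R$ of $B$, let $\sigma_R$ be $\sigma$ with the vertices of $R$ made singletons. A pair in $B$ meets a uniformly random $R$ with probability at most $2r/n_j$. By (2), the average of $\Delta(\sigma_R)$ is therefore at most $r\sqrt{n_j}+r\|w[U]\|$. Deficits are nonnegative, so at least half the sets $R$ have $\Delta(\sigma_R)$ at most twice this bound. For these $R$ and every $\sigma'$,

$$f_{w^R}(\sigma')\le M_{\lambda^-}(R)+\Delta(\sigma_R)+r\|w[U]\|/2\le M_{\lambda^-}(R)+rD^2\sqrt x.$$

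There are thus at least $\frac12(x/r)^r$ sets that are $(\lambda^-,D^4x)$-cheap.

Apply Lemma 7 to $\lambda^-$ with $s=D^4x$, so that $\eta=D^{14}$. Take $y=\eta+1+132\log D$ and $z=\log(1/\gamma)$. Proposition 4 gives $N_{\lambda^-}(D^{17}x,r)\le(D^{132}x/r)^r$. All entries of $\lambda^-$ are at least $x$, and $e^{-zt}\le e\gamma e^{-t}$ for $t\ge1$. Hence (11) gives $Q\le(D^2\sqrt\gamma\,x/r)^r$.

Neither $\eta$ nor $y$ depends on $\gamma$, so we can choose $\gamma$ with $e^{\eta+y}D^2\sqrt\gamma\le1/e$. Then $N_{\lambda^-}(D^4x,r)\le6e^{-r}(x/r)^r$, and Markov's inequality completes the proof. □

### Iterating

**Proposition 10.** *There are $c,C_1>0$ depending only on $A$ with the following property. Let $\mathcal S$ be a set of at most $e^{\log^2L}$ strongly regular profiles of length $j_0$, each with remainder at most $L$. With probability $1-o(1)$ as $L\to\infty$, every $\sigma$ that begins with a member of $\mathcal S$ satisfies:*

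*(a) If $j>j_0$ and $r_{j-1}\ge C_1(\Delta(\sigma)^{2/3}+\log^2L)$, then $c\le r_j/r_{j-1}\le1-c$.*

*(b) Suppose $\sigma$ is optimal and $r_{j_0}\ge C_1\log^2L$. Let $J$ be the first index with $r_J<C_1\log^2L$. Then $\sigma$ has between $J$ and $J+O(\log L)$ clusters. For $j_0\le j\le J$, the union $U$ of the clusters after the $j$th has $\|w[U]\|\le2D\sqrt{r_j}$.*

*Proof.* A regular extension of a member of $\mathcal S$ has at most $1+D\log L$ further entries, each at most $L$. There are thus at most $e^{3D\log^2L}$ such profiles. By a union bound, we may assume the following for all of them. If the remainder is at least $4D\log^2L$, there is no exceptional tail and the conclusion of Lemma 8 holds. If Lemma 9 applies with $r\ge4D\log^2L$, its event does not occur.

Take $c=2\gamma/D$ and then $C_1$ sufficiently large. We prove (a) by induction on $j$, maintaining that $(n_1,\dots,n_j)$ is strongly regular. Lemma 8 gives $n_j>2r_{j-1}/D$, which preserves strong regularity and proves the upper bound. Lemma 9 then gives $r_j>\gamma n_j\ge cr_{j-1}$.

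For (b), part (a) gives $4D\log^2L\le r_J<C_1\log^2L$, so the norm bounds follow from Lemma 5. It remains to count the clusters after the $J$th.

Fix a set $U$ of size $u<C_1\log^2L$, and let $q=\lceil\sqrt{Du}\rceil$. If the optimum on $U$ has at least $2q$ clusters, divide them into two families of at least $q$, with unions $W$ and $U\setminus W$. Each family is the optimum on its union. For fixed $W$, the families are therefore determined by $w[W]$ and $w[U\setminus W]$.

The total weight between any two clusters from different families must be nonpositive. Given these two blocks of $w$, the totals are independent Gaussians with standardized means at most $Au/\sqrt L=o(1)$ in absolute value. The optimum on $U$ thus has $2q$ or more clusters with probability at most $2^u(2/3)^{q^2}\le e^{-2u}D^{-120u}$. Lemma 5(b) and the same union bound show that $\sigma$ has fewer than $2q=O(\log L)$ clusters after the $J$th. □

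*Proof of Theorem 2.* Apply Proposition 10 with $L=n$ and the empty profile. Part (a) is the first claim. It also gives $J=\Theta(\log n)$ for the optimum, so part (b) gives the second. □

*Proof of Theorem 3.* We work on the same event, with the constants of Proposition 10. By (2) and part (b), $\mathrm{OPT}\le Dn^{3/2}$. The clustering into singletons has deficit $\mathrm{OPT}$ and violates the conclusion of (a) at $j=1$. Hence $\mathrm{OPT}=\Theta(n^{3/2})$.

Let $q$ be at most a small multiple of $\log n$, so that $q\le J$ and $c^qn\ge\sqrt n$. Merging the optimal clusters from the $q$th onwards loses at most

$$2Dr_{q-1}^{3/2}\le2D\big((1-c)^{q-1}n\big)^{3/2}.$$

This is the upper bound. Conversely, let $\sigma$ have at most $q$ clusters. Its last remainder is zero, so the hypothesis of (a) fails at a first index $j\le q$. There $c^qn\le r_{j-1}<C_1(\Delta(\sigma)^{2/3}+\log^2n)$, which gives $\Delta(\sigma)\ge(c^qn/2C_1)^{3/2}$. □

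## Planted Clusters

We now prove Theorem 1. Constants in this section depend only on $k$. Let $h_0$ be a large constant. If $h\le h_0$, then $\log m\sim\log n$ and Theorem 2 gives the result. We therefore assume $h>h_0$, and denote the planted clustering by $\sigma^\circ$.

### Few vertices are misplaced

Whp $\|g\|=O(\sqrt n)$. Suppose $f_w(\sigma)\ge f_w(\sigma^\circ)$. Each pair on which $\sigma$ and $\sigma^\circ$ disagree costs $\delta$ in $f_\mu$, so by (2) there are at most $n\|g\|/\delta=O(\nu^2/h)$ such pairs. Consequently each $V_i$ lies, apart from $O(\nu/h)$ vertices, in one cluster $B_i$, and $B_1,\dots,B_k$ are distinct. Put

$$S=\bigcup_i(V_i\setminus B_i),\qquad d=|S|=O(\nu/h).$$

If $d=0$, then $\sigma=\sigma^\circ$. For $v\in S$, let $i(v)$ index its planted group. Let $i'(v)$ index the $B_i$ containing it, with $i'(v)=0$ and $V_0=\emptyset$ if there is none. Then $f_w(\sigma)-f_w(\sigma^\circ)\le X+d\|w[S]\|$, where

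$$X=\sum_{v\in S}\big(w(v,V_{i'(v)}\setminus S)-w(v,V_{i(v)}\setminus S)\big).$$

For fixed $S$ and $i'$, the variable $X$ is a sum of at least $d(\nu-d)$ independent $\mathcal N(-\delta,1)$ variables, and it is independent of $w[S]$. Thus $Ee^{\delta X}\le e^{-\delta^2d(\nu-d)/2}$. Gaussian concentration gives $Ee^{\delta d\|w[S]\|}\le e^{2\delta^2d^2+O(\delta d^{3/2})}$.

There are at most $(ekn/d)^d$ choices of $S$ and $i'$. By Markov's inequality, the probability that $X+d\|w[S]\|\ge0$ for one of them is at most

$$\big(O(1)\,me^{4\delta^2d}/d\big)^d\le\max\big(C_2m/d,\ e^{-h}\big)^d\tag{13}$$

for a constant $C_2\ge1$. The inequality is immediate if $\delta^2d\le1$. Otherwise $m/d\le kh^2e^{-h^2/2}$ and $\delta^2d=O(h)$, so it holds for large $h_0$.

If $m\to0$, then $h\to\infty$ and the sum of (13) over $d\ge1$ tends to zero. If $\sigma$ has at most $k$ clusters, then $i'(v)\ne0$ for all $v$, so $X$ has at least $2d(\nu-d)$ terms. In that case (13) holds with $ne^{-h^2}$ in place of $m$. This proves Theorem 1(a).

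From now on let $m\ge\log n$, let $\sigma$ be optimal, and put $L=\lceil2C_2m\rceil$. By (13), $d\le L$ whp. For large $h_0$ we also have $L\le\nu/4$ and $\delta^2L\le1$.

### Many vertices reject every planted cluster

Let $I_v$ indicate that $w(v,V_i)\le-\sqrt\nu/h$ for all $i$. These $k$ sums are independent. For the group of $v$, the condition has probability at least $P[\mathcal N(0,1)\ge h+2/h]=\Omega(e^{-h^2/2}/h)$. For each other group it has probability at least $1/2$. Hence $\sum_vEI_v=\Omega(m/h)$. This is $\Omega(\sqrt m)$, because $h^2\le2\log n\le2m$.

The variables $I_u$ and $I_v$ share only the weight $w_{uv}$, so

$$\operatorname{Cov}(I_u,I_v)\le\tfrac12\operatorname{Var}E[I_u\mid w_{uv}]+\tfrac12\operatorname{Var}E[I_v\mid w_{uv}].$$

By orthogonality, $\sum_{v\ne u}\operatorname{Var}E[I_u\mid w_{uv}]\le\operatorname{Var}I_u$. The variance of $\sum_vI_v$ is therefore at most twice its mean. Whp we can choose a set $Z$ of vertices with $I_v=1$ such that $|Z|=\Omega(m/h)$ and $|Z|\le L$.

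There are at most $e^{2L(1+h^2/2)}$ sets of size $2L$. By (3) with $t=3h$, whp every set $W$ with $|W|\le2L$ has $\|w[W]\|=O(h\sqrt L)$. Take $W=Z\cup S$. Since $B_i$ and $V_i$ differ only inside $S$,

$$\sum_{v\in Z}\big(w(v,B_i)-w(v,V_i)\big)^2\le d\,\|w[W]\|^2=O(h^2L^2).$$

A vertex $v\in Z\cap B_i$ has $w(v,B_i)\ge0$, since otherwise making it a singleton would improve $\sigma$. It therefore contributes at least $\nu/h^2$ to this sum. So $B_1,\dots,B_k$ contain only $O(h^4L^2/\nu)=O(h^4e^{-h^2/2}m)$ vertices of $Z$. For large $h_0$, this is less than $|Z|/2$.

### Counting the spurious clusters

The clusters $B_1,\dots,B_k$ have sizes in $[\nu-L,\nu+L]$ and are the $k$ largest. We have shown that their remainder satisfies $r_k\le L$ and $r_k=\Omega(\sqrt m)$.

Apply Proposition 10 with $A=k$. Let $\mathcal S$ consist of the profiles of length $k$ with entries in $[\nu-L,\nu+L]$ and remainder at most $L$. There are at most $(2L+1)^k$ of them, and they are strongly regular because $D\ge4k$. Part (a) gives $J=k+\Theta(\log m)$. Part (b) then shows that $\sigma$ has $k+\Theta(\log m)$ clusters, which proves Theorem 1(b). □

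## Related Work

Bagon and Galun (2011) give a probabilistic interpretation of model selection by the correlation clustering objective. The experiments of Thiel, Haghir Chehreghani, and Dubhashi (2019) plant a signal by fixing the signs of some Gaussian weights. Their model coincides with ours at zero signal, and otherwise ours is its additive analogue.

Recovery from noisy input has been studied in, e.g., (Mathieu and Schudy 2010; Makarychev, Makarychev, and Vijayaraghavan 2015). These works bound costs and recovery errors, whereas we count the clusters of the unconstrained optimum. Theorem 1(a) is a standard first-moment argument, and for two known clusters $h^2\sim\log n$ is the familiar synchronization threshold (Bandeira 2018). Our contributions are Theorem 1(b) and Theorems 2 and 3.

For $\mu=0$, $\mathrm{OPT}_q$ is the ground state energy of the $q$-color Potts spin glass (Elderfield and Sherrington 1983). Panchenko (2018) found its free energy for fixed $q$. Mourrat (2024) proved that equal color proportions fail to be optimal at suitable temperatures when $q\ge58$, and Kim (2026) proved this at zero temperature for $q\ge56$. These comparisons do not describe the sequence of class sizes. For large $q$, Theorems 2 and 3 show that the first $\Omega(q)$ color classes of the ground state decay geometrically, and that its energy approaches the many-color limit at rate $e^{-\Theta(q)}$.

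Comparing an optimum with that of a system with vertices removed is the idea of the cavity method (Mézard, Parisi, and Virasoro 1987). Perturbing the weights along a ground state appears in (Palassini and Young 2000). Chatterjee (2019) uses small changes of measure to obtain lower bounds for random optimization problems. We combine these ideas in a recursion over scales.

## Conclusion

We located the threshold at which correlation clustering selects the planted number of clusters under Gaussian noise, and counted the spurious clusters below it. For weak signals, we showed that near-optimal clusterings have geometrically decaying sizes and that the value of extra labels decays exponentially. Our constants are far from optimal, and Theorem 1 leaves a window of width $O(\log\log n)$ in $h^2$. Whether the local optima reached by FW obey the same logarithmic law remains open.
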